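# Spurious Local Minima for Quadratic Tensors at Nearly Square-Root Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Sharan, Charikar and Liang showed that a regularized least squares objective for completing a quadratic tensor from $m$ random entries has no spurious local minima once the factors have $2\sqrt m$ columns. They asked whether a width of $\tilde O(\mathrm{poly}(r))$ is enough for a tensor of rank $r$. We show that, for their objective and their regularization parameters, the width $\sqrt m$ is necessary for this conclusion up to logarithmic factors. Our example is a fixed $d\times d\times d$ pairwise interaction tensor of rank two, observed at $m=d\,\mathrm{polylog}(d)$ uniformly random entries. It has spurious local minima at every width from $3$ to $\sqrt m/\mathrm{polylog}(d)$, both without their random perturbation and for an open set of perturbations. Under a small Gaussian perturbation, spurious local minima persist with high probability up to width $m^{2/5}/\mathrm{polylog}(d)$. The example is also sharp in the weight decay: after multiplying it by a large constant, any width above $\sqrt{m/d}$ suffices.

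## 1 Introduction

Quadratic tensor models describe an entry by a quadratic function of three embedding vectors. The main example is the pairwise interaction model, $T_{ijk}=\langle a_i,b_j\rangle+\langle a_i,c_k\rangle+\langle b_j,c_k\rangle$. Such models are usually fitted by local search over embeddings of some dimension $R$, which we call the *width*.

Zhang, Sharan, Charikar and Liang [20] analyzed an objective with four terms: the squared error on $m$ random entries, weight decay, a penalty on long rows, and a small random positive semidefinite perturbation $C$. They proved that every local minimum is global when $R\ge 2\sqrt m$, and deduced a recovery guarantee from this. The width exceeds $\sqrt d$ even if the tensor has constant rank. They asked whether this growth can be removed, and outlined a possible proof that all local minima are global already at width $\Theta(m/d)$.

The square-root threshold is known to be tight for general semidefinite programs, but those examples choose the cost or the measurements adversarially. Here the measurements are uniformly random and noiseless. A lower bound has to produce width polynomial in $d$ from a ground truth of constant rank that is fixed before the sample is drawn.

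**Main Results.** We construct such a ground truth.

**Theorem 1.** *Let $m=\lceil d\log^c d\rceil$ for a constant $c\ge6$, and use the objective and regularization parameters of [20]. There is a pairwise interaction tensor of rank two, satisfying the assumptions of [20], for which the objective has a spurious local minimum with high probability in each of these cases:*

1. *$3\le R\le\sqrt m/\mathrm{polylog}(d)$, and $C$ is zero or lies in a certain nonempty open set of arbitrarily small positive definite matrices;*
2. *$\log d<R\le m^{2/5}/\mathrm{polylog}(d)$, and $C$ is a sufficiently small shifted Gaussian matrix, independent of the sample.*

The first case matches the upper bound of [20], which holds for almost every $C$. The second shows that drawing $C$ at random does not bring the width down to $\tilde O(\mathrm{poly}(r))$.

The example works for the weight decay of [20] and for every constant fraction of it. In the other direction, Proposition 9 shows that a large constant multiple removes all spurious local minima of the pairwise model at widths above $\sqrt{m/d}$. These results concern global optimality. Our spurious minima are not counterexamples to approximate recovery.

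**Summary.** With a nearly linear number of samples, the landscape guarantee of [20] has the optimal width up to logarithmic factors. A constant factor in the weight decay separates the regime in which $\tilde\Theta(\sqrt m)$ columns are needed from the regime in which polylogarithmically many suffice.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The rows of $U$ are $u_i$. "With high probability" (w.h.p.) means with probability tending to one, and $d$ is always sufficiently large. A GOE matrix is symmetric with independent centered Gaussian entries on and above the diagonal, of variance $2$ on the diagonal and $1$ elsewhere. Implicit constants may depend on the constant $\tau$ below, except in Appendix C.

**Organization.** Section 2 defines the objective and Section 3 discusses earlier work. Section 4 gives the construction and proves the main theorem. Section 5 concludes. The appendices contain the probabilistic estimates and the upper bound.

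## 2 Preliminaries

We regard the $3d$ indices as vertices, split into three modes $\mathcal X,\mathcal Y,\mathcal Z$ of size $d$. For a triple $t=(i,j,k)$, let $B_t$ be the adjacency matrix of the triangle on $i,j,k$. For $U\in\mathbb R^{3d\times R}$ put
$$\kappa_t(U)=\langle u_i,u_j\rangle+\langle u_i,u_k\rangle+\langle u_j,u_k\rangle=\tfrac12\langle B_t,UU^\top\rangle .$$
A tensor $T$ is *$\alpha$-bounded of rank $r$* if $T_t=\kappa_t(U^\star)$ for some $U^\star\in\mathbb R^{3d\times r}$ with rows of norm at most $\sqrt\alpha$. This is the assumption made in [20]. Given a uniformly random set $\Omega$ of $m$ triples, their objective is
$$f_C(U)=\frac1m\sum_{t\in\Omega}(\kappa_t(U)-T_t)^2+\lambda_1\|U\|_F^2+\lambda_2\sum_i(\|u_i\|-\sqrt\alpha)_+^4+\langle C,UU^\top\rangle,$$
where $0\preceq C\preceq\lambda_1\mathrm{Id}$. We set
$$\lambda_1=\tau\alpha/\sqrt{dm},\qquad \lambda_2=2d\lambda_1/\alpha$$
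for a constant $\tau>0$. The choice in [20, Appendix A] is $\tau=1$.

Throughout, we use the notation and the assumption
$$\Delta=m/d,\qquad \rho=\sqrt\Delta,\qquad\lambda=\tau\rho,\qquad \log^6d\le\Delta\le d^{1/100}.$$
Since $m^2=o(d^3)$, independent uniform triples are distinct w.h.p., so we treat the samples as independent. By the Chernoff bound, w.h.p. every vertex lies in at most $2\Delta$ samples.

Rescaling $U$, $T$ and $C$ reduces to $\alpha=1$. After multiplying by $m$, the objective becomes
$$F_C(U)=\sum_{t\in\Omega}(\kappa_t-T_t)^2+\lambda\|U\|_F^2+2d\lambda\sum_i(\|u_i\|-1)_+^4+\langle C,UU^\top\rangle,$$
with $0\preceq C\preceq\lambda\,\mathrm{Id}$. This is a convex function of $UU^\top$. Its gradient is $\nabla F_C(U)=2SU$, where
$$S=\lambda\,\mathrm{Id}+D+C+\sum_{t\in\Omega}(\kappa_t-T_t)B_t,\qquad D=\mathrm{diag}\Big(\frac{4d\lambda(\|u_i\|-1)_+^3}{\|u_i\|}\Big).\tag{1}$$

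**Fact.** *If $|T_t|\le3$ and every vertex lies in at most $2\Delta$ samples, then all rows of a critical point have norm less than $2$.*

Indeed, if the longest row had norm $\mu\ge2$, that row of $SU=0$ would give $d\lambda\mu^3/2\le16\Delta\mu^3+\lambda\sqrt{3d}\,\mu$, which is false.

**Example (two-color tensors).** Color every vertex red or blue. Assign to the two colors two vectors in $\mathbb R^2$ of squared norm $\beta/3$, at an angle of $120^\circ$. The resulting tensor has rank two. It equals $\beta$ on red triples and on blue triples, and $0$ on *mixed* triples, those containing both colors. It is $1$-bounded when $\beta\le3$.

## 3 Related Work

The bound in [20] builds on generic guarantees for Burer–Monteiro factorizations [4, 6]. Bhojanapalli et al. [3] prove a similar $\tilde O(\sqrt m)$ bound for matrix completion. Waldspurger and Waters [18] show that the square-root threshold is essentially tight for a positive-measure set of costs, and O'Carroll et al. [15] construct non-generic Max-Cut instances with spurious minima at linear width. The open set in Theorem 1 gives tightness in the sense of [18], which is the closest earlier result. Their instances have hard constraints, such as a unit diagonal. Our problem is unconstrained, and we have to make the random sample create such constraints.

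For matrix completion, well-conditioned incoherent matrices give a benign landscape under sufficiently dense uniform sampling [9]. Spurious minima have been constructed for designed observation patterns [19] and semi-random ones [5]. McRae and Zhang [12] construct them at large width and with weight decay, using designed sensing operators. We know of no earlier example with a nearly linear number of uniform samples, a fixed ground truth of constant rank, and width polynomial in the dimension.

The exponent $2/5$ was predicted by Hastings [11] for the rank of ground states of vector spin glasses. Bhardwaj and Narayanan [2] proved a polynomial lower bound on the rank of the Max-Cut relaxation of dense random graphs. Esfandiari and Hajiaghayi [7] established the exponent $2/5$ for Gaussian costs. Like [2], our Lemma 8 compares a loss of order $1/R$ with a good wide solution. We need more than a rank bound, namely a lower bound on the smallest singular value of every narrow optimizer, with unequal weights and additional orthogonality constraints. For this we adapt the Hessian averaging of Mei et al. [13].

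## 4 Lower Bounds on the Width

**Definition.** A local minimum is *spurious* if it is not a global minimum of the same function. It is *enclosed* if it minimizes the function over a compact set on whose boundary the function is strictly larger.

Every path from an enclosed spurious minimum to a global minimum must pass through a strictly larger value.

**Theorem 2 (Restatement).** *Fix $0<\tau<3$. There is an $\alpha$-bounded tensor of rank two, depending only on $d,m,\alpha,\tau$, with the following properties.*

*(a) W.h.p., for all $3\le R\le\sqrt m/\Delta^5$, the function $f_0$ has a spurious local minimum.*

*(b) W.h.p., for all $R$ in the same range, there is an open set of positive definite matrices $C$ for which $f_C$ has an enclosed spurious local minimum. The set depends on $\Omega$ and $R$, and has $0$ in its closure.*

*(c) Let $\log d<R\le m^{2/5}/\Delta^3$, and let $G$ be a GOE matrix of order $3d$, independent of $\Omega$. There is a deterministic $\eta_0=\eta_0(d,m,R,\alpha,\tau)>0$ such that w.h.p., for all $0<\eta\le\eta_0$, the matrix $C=\eta\,(\mathrm{Id}-G/(4\sqrt d))$ satisfies $0\prec C\preceq\lambda_1\mathrm{Id}$ and $f_C$ has an enclosed spurious local minimum.*

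**Proof overview.** We use a two-color tensor. The red samples form $d/\mathrm{poly}(\Delta)$ small clusters. Each cluster is best fitted by vectors on a single line, and the direction of that line is essentially free.

The blue samples form one large system, tuned so that fitting it gains slightly more than the weight decay costs. The mixed samples charge the blue vectors for any correlation with the red directions.

If the red directions lie in a plane, the blue vectors can use a third coordinate and collect the gain. If the red directions are spread over $\mathbb R^R$, every direction is too expensive and the blue vectors stay at zero. This gives the spurious minimum. The charge is of order $1/R$ and the tuning is accurate to $1/\sqrt d$, both up to powers of $\Delta$. The construction therefore works until $R$ is about $\sqrt d$.

**The construction.** Fix sets $I\subset\mathcal X$, $J\subset\mathcal Y$, $K\subset\mathcal Z$ with
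$$|I|=N=\lfloor d/\Delta^4\rfloor,\qquad |J|=|K|=n=\lfloor d/\rho\rfloor .$$
Color $I$, $\mathcal Y\setminus J$ and $\mathcal Z\setminus K$ red, and color the other vertices blue. Let $A$ be the sum of $B_t$ over the blue samples. Let $\sigma$ be its largest eigenvalue and $w\ge0$ a corresponding unit eigenvector. Our tensor is the two-color tensor with
$$\beta=\frac{(1+2\theta)\lambda}{\mathbb E\sigma},\qquad\theta=\frac{\log d}{\sqrt d}.$$
Only the expectation of $\sigma$ enters, so the tensor does not depend on $\Omega$.

**Lemma 3.** *We have $\beta=\tau+o(1)$, so the tensor is $1$-bounded. W.h.p., $\theta\lambda\le\beta\sigma-\lambda\le3\theta\lambda$, the second largest eigenvalue of $A$ is at most $\sigma/2$, and $w_j\gtrsim n^{-1/2}$ for all $j\in J$.*

Call a vertex *active* if it lies in a red sample. The vertices of $I$ are *centers*, and the other active vertices are *leaves*. A *cluster* is a connected component of the hypergraph of red samples. The *conflict graph* $H$ has the clusters as its vertices. It has one edge for each mixed sample with two active vertices, joining their clusters.

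**Lemma 4.** *The following hold w.h.p.*

1. *Each center lies in $(1+o(1))\Delta$ red samples. Each vertex of $\mathcal Y\cup\mathcal Z$ lies in at most $\log d$ samples that meet $I$. Each cluster has at most $\log d$ centers.*
2. *$H$ is a forest, without loops or parallel edges. Its trees have at most $\log d$ vertices, and it has at least $N/2$ isolated vertices.*
3. *Each center $i$ lies in a sample $(i,j,k)$ with $j\in J$ and $k$ inactive.*

Both lemmas are proved in Appendix A. From now on we fix a sample that satisfies them. For each center we select one sample as in item 3 and call it a *probe*.

**A plateau.** For a cluster $a$ and a positive semidefinite matrix $X$ indexed by its vertices, define the convex function
$$g_a(X)=\sum_{\text{red samples }t\subseteq a}\big(\tfrac12\langle B_t,X\rangle-\beta\big)^2+\lambda\operatorname{tr}X+2d\lambda\sum_{i\in a}\big(\sqrt{X_{ii}}-1\big)_+^4 .$$

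**Lemma 5.** *The function $g_a$ has a unique minimizer. It equals $\phi_a\phi_a^\top$ for a positive vector $\phi_a$ whose entries at centers lie in $(1,2)$. Moreover, $1\le\|\phi_a\|\lesssim\log d$.*

*Proof.* A minimizer $X=YY^\top$ exists by coercivity. Let $S$ be the matrix (1), formed from the red samples of $a$ with $C=0$. Optimality gives $S\succeq0$ and $SY=0$. By the Fact, all rows of $Y$ have norm less than $2$.

If a leaf $j$ lies in $\deg(j)$ red samples, row $j$ of $SY=0$ gives
$$\|y_j\|\le60\deg(j)/\lambda=o(1).$$
The leaf degrees are at most $\log d$ and sum to at most $4\Delta\log d$, so $\operatorname{tr}X\lesssim\log^2d$.

Every red sample contains two leaves, so $\kappa_t=o(1)$. Thus $S$ has nonpositive off-diagonal entries, and these are negative for pairs that lie in a common red sample.

Suppose that a center $i$ has $\|y_i\|\le1$. Then $D$ vanishes at $i$ and at all leaves. The off-diagonal part of row $i$ of $S$ is supported on leaves, and its norm is at least $(\beta-o(1))\sqrt{2\Delta}=(\sqrt2-o(1))\lambda$. Let $x\ge0$ be the unit vector opposite to it. Then
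$$(e_i+x)^\top S(e_i+x)\le2\lambda-2(\sqrt2-o(1))\lambda<0,$$
a contradiction. Hence $\|y_i\|>1$ at all centers, and in particular $X\ne0$.

The cluster is connected, so by the Perron–Frobenius theorem $\ker S$ is spanned by a positive vector. Every minimizer therefore has the stated form. The midpoint of two minimizers also has rank one, so they are proportional. Finally, $g_a$ is strictly convex along the ray through $\phi_a\phi_a^\top$, which gives uniqueness. ∎

Extend each $\phi_a$ by zeros, and define the compact set
$$\mathcal P=\Big\{\sum_a\phi_av_a^\top:\ v_a\in\mathbb R^R,\ \|v_a\|=1,\ \langle v_a,v_b\rangle=0\text{ for all }ab\in H\Big\}.$$
All mixed samples are fitted exactly on $\mathcal P$. Hence $F_0$ is constant there, with value
$$F^{\circ}=\sum_a\min g_a+\beta^2\cdot\#\{\text{blue samples}\}.$$
Call a point of $\mathcal P$ *spread* if $\sum_av_av_a^\top\succeq\sqrt d\,\log^2d\cdot\mathrm{Id}$.

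**Local optimality.** The plateau is not optimal, but its spread points are local minima.

**Lemma 6.** *Let $R\ge3$. Then $\inf F_0<F^\circ$. Every spread point has a neighborhood on which $F_0\ge F^\circ$, with equality only on $\mathcal P$.*

*Proof.* Since $H$ is a forest, some $U_1\in\mathcal P$ has all $v_a\in\{e_1,e_2\}$. The vector $w$ is supported on blue vertices, so
$$F_0(U_1+s\,we_3^\top)=F^\circ+(\lambda-\beta\sigma)s^2+O(s^4)\qquad(s\to0).$$
The first claim follows from Lemma 3.

Now let $U$ be close to a spread point. Let $W$ be $U$ with its active rows replaced by zero, so that $W$ is close to $0$. Let $U_a$ consist of the rows of $U$ in cluster $a$. Using $(\kappa_t-\beta)^2\ge\beta^2-2\beta\kappa_t$ on blue samples,
$$F_0(U)-F^\circ\ge\sum_a\big(g_a(U_aU_a^\top)-\min g_a\big)+\langle\lambda\,\mathrm{Id}-\beta A,WW^\top\rangle+\sum_{\text{mixed }t\in\Omega}\kappa_t^2 .\tag{2}$$
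Write $W=wz^\top+W'$ with $w^\top W'=0$. By Lemma 3,
$$\langle\lambda\,\mathrm{Id}-\beta A,WW^\top\rangle\ge-3\theta\lambda\|z\|^2+\tfrac\lambda3\|W'\|_F^2 .\tag{3}$$

For a probe $t=(i,j,k)$ we have
$$\kappa_t=(w_j+w_k)\langle u_i,z\rangle+\langle u_i,W'_j+W'_k\rangle+\langle u_j,u_k\rangle .$$
By Lemma 5 and continuity, the centers satisfy $\|u_i\|\le2$ and $\sum_{i\in I}u_iu_i^\top\succeq\frac12\sqrt d\log^2d\cdot\mathrm{Id}$. Each vertex lies in at most $\log d$ probes. The inequality $(x+y+y')^2\ge x^2/2-2y^2-2y'^2$ now gives, for a constant $c>0$,
$$\sum_{\text{probes}}\kappa_t^2\ge\frac{c\sqrt d\log^2d}{n}\|z\|^2-O(\log d)\|W'\|_F^2-2N\|W\|_F^4 .\tag{4}$$
The coefficient of $\|z\|^2$ is at least $c\,\theta\rho\log d\gg\theta\lambda$, and $\log d\ll\lambda$. For small $W$, the right sides of (3) and (4) therefore add up to at least $\theta\lambda\|W\|_F^2$.

All other terms of (2) are nonnegative, so $F_0(U)\ge F^\circ$. Equality forces $W=0$, and $U_a=\phi_av_a^\top$ for unit vectors $v_a$. It also forces $\kappa_t=0$ on the samples defining $H$. Hence $U\in\mathcal P$. ∎

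**Perturbations.** A small perturbation selects the points of the plateau at which it is smallest. If these are all spread, it creates a barrier around them.

**Lemma 7.** *Let $R\ge3$. Suppose that every minimizer of $\langle C_0,UU^\top\rangle$ over $\mathcal P$ is spread. Then there is $\varepsilon>0$ such that $F_{\eta C'}$ has an enclosed spurious local minimum whenever $0<\eta<\varepsilon$ and $\|C'-C_0\|<\varepsilon$.*

*Proof.* Let $\mathcal M$ be the compact set of these minimizers, and fix $U_0\in\mathcal M$. By Lemma 6, $\mathcal M$ has a compact neighborhood $\mathcal K$ on which $F_0\ge F^\circ$, with equality only on $\mathcal P$. The continuous function
$$\max\big\{F_0(U)-F^\circ,\ \langle C_0,UU^\top-U_0U_0^\top\rangle\big\}$$
is positive on $\partial\mathcal K$, so it is at least some $\delta>0$ there. For $C'$ close to $C_0$ and $\eta$ small, every $U\in\partial\mathcal K$ then satisfies
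$$F_{\eta C'}(U)-F_{\eta C'}(U_0)\ge\min\{\delta/2,\ \eta\delta/2\}>0 .$$
Thus a minimizer over $\mathcal K$ is an enclosed local minimum. As $\eta\to0$ its value tends to $F^\circ$, uniformly in $C'$. Lemma 6 provides a fixed point whose value tends to a smaller number, so the minimum is spurious for small $\eta$. ∎

The next lemma, proved in Appendix B, shows that a Gaussian perturbation meets this hypothesis.

**Lemma 8.** *Let $G$ be a GOE matrix of order $N$, and let $L\asymp\log N$. Fix $P=\mathrm{diag}(p_a)$ with $1\le p_a\le L$. Fix a forest $H$ on $[N]$ whose trees have at most $\min\{L,R-1\}$ vertices, where $R\le N^{2/5}/\log^5N$. Consider maximizing $\langle G,PVV^\top P\rangle$ over $V\in\mathbb R^{N\times R}$ with unit rows that are orthogonal along the edges of $H$. W.h.p., every maximizer satisfies*
$$\lambda_{\min}(V^\top V)\gtrsim\frac{N}{RL^7}.$$

*Proof of Theorem 2.* Let $3\le R\le\sqrt m/\Delta^5=\sqrt d/\Delta^{9/2}$. From the isolated vertices of $H$, form at least $N/(4R^2)$ disjoint groups of size $R(R+1)/2$. Label the directions in a group $x_l$ for $l\le R$ and $x_{ll'}$ for $l<l'\le R$. Give the group the cost
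$$\sum_{l<l'}\|x_l+x_{l'}-\sqrt2\,x_{ll'}\|^2 .$$
For unit vectors, this vanishes exactly when the $x_l$ are orthonormal and $x_{ll'}=(x_l+x_{l'})/\sqrt2$. (This is a classical extremal correlation matrix; see [10].) In that case
$$\sum_lx_lx_l^\top+\sum_{l<l'}x_{ll'}x_{ll'}^\top\succeq\frac R2\,\mathrm{Id}.$$

On $\mathcal P$ we have $v_a=U^\top\phi_a/\|\phi_a\|^2$. The total cost of all groups is therefore $\langle C_1,UU^\top\rangle$ for some $C_1\succeq0$, and its minimum on $\mathcal P$ is zero. Put $C_0=C_1+\mathrm{Id}\succ0$. It has the same minimizers, because $\|U\|_F$ is constant on $\mathcal P$. They are all spread, since
$$\frac{N}{8R}\gtrsim\sqrt{d\Delta}\gg\sqrt d\log^2d .$$
Lemma 6 gives (a), and Lemma 7 gives (b).

For (c), put $C_0=\mathrm{Id}-G/(4\sqrt d)$. W.h.p. $\|G\|\le(2+o(1))\sqrt{3d}$, so $0\prec C_0\preceq2\,\mathrm{Id}$. Given $\Omega$, the compression of $G$ to the orthonormal vectors $\phi_a/\|\phi_a\|$ is a GOE matrix of order between $N/2$ and $N$. Minimizing $\langle C_0,UU^\top\rangle$ over $\mathcal P$ is thus the problem of Lemma 8, with $p_a=\|\phi_a\|$.

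The hypotheses of that lemma follow from Lemmas 4 and 5 and from $R\le d^{2/5}/\Delta^{13/5}$. Its bound is at least $d^{0.58}$, so w.h.p. all minimizers are spread. On this event Lemma 7 gives a threshold $\varepsilon(\Omega,G)>0$. Choose $\eta_0\le\lambda/2$ so small that $\Pr(0<\varepsilon\le\eta_0)\le1/d$, and undo the rescaling. ∎

**Larger weight decay.** The clusters are nonzero because the samples through a single center can overcome the weight decay. The next result, proved in Appendix C, shows that some upper bound on $\tau$ in Theorem 2 is unavoidable.

**Proposition 9.** *There is an absolute constant $\tau_0$ such that the following holds w.h.p. when $\tau\ge\tau_0$. For every $\alpha$-bounded tensor, every $0\preceq C\preceq\lambda_1\mathrm{Id}$ and every $R$, all critical points of $f_C$ have rank at most $\sqrt{m/d}$. If $R>\sqrt{m/d}$, all local minima are global.*

**Discussions.** The route to width $\Theta(m/d)$ suggested in [20] requires that changing $m$ entries of a random positive semidefinite matrix lowers its rank by only $O(m/d)$. The Schur complement argument of Valiant [17] already lowers it by $\lfloor\sqrt m\rfloor$. That rules out one proof, whereas Theorem 2 rules out the conclusion for their parameters.

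Our results have two limitations. First, the tensor has mean squared entry $O(\alpha^2d/m)$, which is below the error allowed in [20]. Theorem 2 therefore gives no lower bound on the width needed for their recovery bound alone. Second, the scale $\eta_0$ comes from compactness, so part (c) does not cover perturbations as large as $\lambda_1$.

## 5 Conclusions and Future Work

Uniform sampling, a ground truth of rank two and the regularization of [20] are compatible with spurious local minima at width $\tilde\Omega(\sqrt m)$. A small Gaussian perturbation leaves such minima up to width $\tilde\Omega(m^{2/5})$, while a constant-factor increase in weight decay removes them above width $\sqrt{m/d}$.

We do not know the critical value of $\tau$, or whether $2/5$ is the right exponent under Gaussian perturbations. It is also open whether randomly initialized gradient descent finds the minima constructed here.

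## A Proofs of Lemma 3 and Lemma 4

*Proof of Lemma 3.* Here $\deg(i)$ counts the blue samples containing $i$. Its mean is at most $1$ on $\mathcal X\setminus I$, and is $\rho(1+O(1/\Delta))$ on $J\cup K$. Write $A=A'+A''$, where $A'$ holds the entries between $J$ and $K$. By the Chernoff and matrix Bernstein inequalities, with probability at least $1-d^{-10}$,
$$\deg(i)\le\log d\ \text{ on }\mathcal X\setminus I,\qquad\deg(j)=\rho\big(1+O(1/\log d)\big)\ \text{ on }J\cup K,\qquad\|A'-\mathbb EA'\|\lesssim\sqrt{\rho\log d}.$$
Work on this event. Bounding row and column sums gives $\|A''\|\lesssim\sqrt{\rho\log d}$. Since $\mathbb EA'$ has only one positive eigenvalue, the second largest eigenvalue of $A$ is at most $O(\sqrt{\rho\log d})=o(\rho)$.

Define $h_j=1$ on $J\cup K$, $h_i=2\deg(i)/\rho$ on $\mathcal X\setminus I$, and $h=0$ elsewhere. The entries on $\mathcal X\setminus I$ are $o(1)$ and sum to at most $4n$, so $\|h\|^2\asymp n$. Entrywise,
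$$Ah=\big(1+O(1/\log d)\big)\rho h .$$
The vector $h$ is positive on the support of $w$. Taking the inner product with $w$ gives $\sigma=(1+O(1/\log d))\rho$, and the spectral gap follows.

We estimate $w$ by powering, as in [14]. The matrix $Q=(A+\sigma\,\mathrm{Id})/(2\sigma)$ has nonnegative entries, fixes $w$, and has its other eigenvalues in $[0,3/4]$. For $\ell=\lceil20\log d\rceil$ we obtain $Q^\ell h\asymp h$ entrywise and $\|Q^\ell h-\langle w,h\rangle w\|\le d^{-5}$. Hence $\langle w,h\rangle\asymp\sqrt n$, $w_j\asymp n^{-1/2}$ on $J$, and $\|w\|_\infty\lesssim n^{-1/2}$.

We always have $\sigma\le2m$. Therefore $\mathbb E\sigma=(1+o(1))\rho$ and $\beta=\tau+o(1)$.

Deleting a blue sample $t$ lowers $\sigma$ by an amount in $[0,w^\top B_tw]$, and deleting any other sample has no effect. These upper bounds sum to $\sigma$, and each is at most $6\|w\|_\infty^2$. The Efron–Stein inequality gives
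$$\operatorname{Var}\sigma\le\mathbb E\big[6\|w\|_\infty^2\,\sigma\big]\lesssim\rho/n\asymp\rho^2/d .$$
By Chebyshev's inequality, $|\sigma/\mathbb E\sigma-1|\le\theta/2$ w.h.p. This gives the bounds on $\beta\sigma-\lambda$. ∎

*Proof of Lemma 4.* The two degree bounds follow from the Chernoff bound, since the means are $(1+o(1))\Delta$ and $N\Delta/d\le1$.

Condition on the number of red samples through each center, all at most $2\Delta$. Their other coordinates are independent and uniform among the red vertices of the respective mode. Given the leaves of one center, another center shares a leaf with it with probability at most $p=O(\Delta^2/d)$.

Let $s=\lceil\log d\rceil$. Exposing centers outward from a root, the expected number of trees on $s$ centers in which adjacent centers share a leaf is at most
$$\binom Nss^{s-2}p^{s-1}\le eN(eNp)^{s-1}=o(1).\tag{5}$$
This proves item 1. The expected number of pairs sharing a leaf is at most $N^2p=o(N)$, so w.h.p. there are $(1-o(1))N$ clusters.

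Now condition on all red samples. Each cluster has $O(\Delta\log d)$ vertices. At least $m/2$ samples remain, and they are independent and uniform over the non-red triples, of which there are at least $d^3/2$. The expected number of them joining two given clusters, possibly equal, is at most $q=O(\Delta^3\log^2d/d)$. Note that $Nq=o(1)$.

A sample creates at most one edge of $H$. Hence any $\ell$ prescribed edges, counted with multiplicity, are present with probability at most $q^\ell$. The expected number of cycles, including loops and double edges, is at most $\sum_{\ell\ge1}(Nq)^\ell=o(1)$. The bound (5), with $q$ in place of $p$, excludes large trees. The expected number of edges is at most $N^2q=o(N)$. This proves item 2.

Finally, only $o(d)$ vertices are active. Each remaining sample qualifies as a probe for a given center with probability at least $n/(2d^2)$. Item 3 therefore fails with probability at most $Ne^{-\rho/5}=o(1)$. ∎

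## B Proof of Lemma 8

Put $s=\operatorname{tr}P$ and $\nu=\|P\|_F$, so that $N\le s\le\nu\sqrt N$ and $\nu\le L\sqrt N$. Define
$$\Lambda=\nu P^{-1}+\frac s\nu\,\mathrm{Id},\qquad M=\Lambda+(\log N)\,\mathrm{Id}-G,\qquad\mathcal E(Y)=\langle M,PYY^\top P\rangle .$$
If $Y$ has unit rows, then
$$\mathcal E(Y)=2s\nu+\nu^2\log N-\langle G,PYY^\top P\rangle.\tag{6}$$
Our maximizers are therefore the minimizers of $\mathcal E$.

**Step 1: $M$ is positive semidefinite.** Let $g$ be a standard Gaussian vector. The Sudakov–Fernique inequality, for processes with equal means, gives
$$\mathbb E\lambda_{\max}(G-\Lambda)\le\mathbb E\sup_{\|x\|=1}\big(2\langle g,x\rangle-x^\top\Lambda x\big)\le\frac{\mathbb E\,g^\top Pg}\nu-\frac s\nu=0 .$$
By Gaussian concentration, $M\succeq0$ with probability at least $1-e^{-(\log N)^2/4}$. Also $\|M\|\lesssim\nu$ w.h.p. On these events, any $Y,Y'$ of equal size satisfy
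$$\mathcal E(Y)\le2\mathcal E(Y')+O(\nu L^2)\|Y-Y'\|_F^2 .\tag{7}$$

**Step 2: w.h.p., $\mathcal E(V)\gtrsim s\nu/R$ for all $V\in\mathbb R^{N\times R}$ with unit rows.** After a rotation, $Y=PV$ has orthogonal columns $\sqrt{\omega_l}\,o_l$, with $\|o_l\|=1$ and $\sum_l\omega_l=\nu^2$. For two such matrices, with $c_l=\langle o_l,o'_l\rangle$,
$$\|YY^\top-Y'Y'^\top\|_F^2\le\sum_l(\omega_l^2+\omega_l'^2-2\omega_l\omega'_lc_l^2)\le2\sum_l\|\omega_lo_l-\omega'_lo'_l\|^2 .$$
The last step uses $c_l^2\ge2c_l-1$; the inequality is a form of the Araki–Yamagami inequality.

Let $\gamma_1,\dots,\gamma_N$ be independent standard Gaussian vectors in $\mathbb R^R$. By Sudakov–Fernique, $\mathbb E\max\langle G,YY^\top\rangle$ is at most the expected maximum of
$$2\sum_{a,l}\sqrt{\omega_l}\,\gamma_{al}Y_{al}\le2\sum_ap_a\Big(\sum_l\omega_l\gamma_{al}^2\Big)^{1/2}\le\nu\max_l\sum_ap_a\frac{\sqrt R\,\gamma_{al}^2}{\|\gamma_a\|}+\nu\sum_ap_a\frac{\|\gamma_a\|}{\sqrt R}.$$
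Here we used the Cauchy–Schwarz and AM–GM inequalities.

Both fractions have mean $\mathbb E\|\gamma_a\|/\sqrt R\le1-c/R$, for an absolute constant $c>0$. The first is the product of the $O(1)$-subgaussian variables $|\gamma_{al}|$ and $\sqrt R|\gamma_{al}|/\|\gamma_a\|$, so it is $O(1)$-subexponential. Bernstein's inequality now bounds the expected maximum by $2s\nu(1-c/R)+O(\nu^2\log N)$.

The maximum of $\langle G,YY^\top\rangle$ is $O(\nu^2)$-Lipschitz in $G$, so the same bound holds w.h.p. Since $\nu\log N\ll s/R$, the claim follows from (6).

**Step 3: a good wide solution.** We show that w.h.p. there is a matrix $\Xi$, with orthonormal rows within each tree of $H$, such that $\mathcal E(\Xi)=o(s\nu/R)$. We couple $G$ with $\Xi$ through a weighted version of tridiagonalization [16].

Put $k=\lceil N^{2/5}\rceil$, $\ell=\lceil N^{1/5}\rceil$ and $q=k\ell$. Let $g_1,\dots,g_{q+1}$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $x_u=Pg_u$. Let $o_1,\dots,o_q$ be the Gram–Schmidt orthonormalization of $x_1,\dots,x_q$. Let $\Pi_u$ project onto the orthogonal complement of $o_1,\dots,o_u$. With independent $\zeta_u\sim N(0,2)$ and an independent GOE matrix $G'$, set
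$$G=\sum_{u=1}^q\Big(o_u(\Pi_ug_{u+1})^\top+(\Pi_ug_{u+1})o_u^\top+\zeta_uo_uo_u^\top\Big)+\Pi_qG'\Pi_q .$$
This is a GOE matrix. Indeed, by backward induction on $u$, the terms with index above $u$ together with the last term form a GOE matrix on the range of $\Pi_u$, conditionally on $g_1,\dots,g_{u+1}$.

Changing the sign of $g_u$ changes the signs of $x_u$ and $o_u$, and leaves the other vectors and all projectors unchanged. Hence $\langle x_i,o_u\rangle\langle\Pi_ug_{u+1},x_j\rangle$ has mean zero unless $\{i,j\}=\{u,u+1\}$. It vanishes when $j=u$. So $\mathbb E\,x_i^\top Gx_j=0$ unless $|i-j|=1$, and
$$\mathbb E\,x_u^\top Gx_{u+1}=\mathbb E\big[\|\Pi_{u-1}Pg_u\|\operatorname{tr}(\Pi_uP)\big]\ge\sqrt{\nu^2-qL^2}\,(s-qL)\ge s\nu\Big(1-\frac{2qL^2}N\Big).$$
We used that $\|\Pi_{u-1}Pg_u\|$ has conditional second moment at least $\nu^2-(u-1)L^2$ and conditional variance at most $L^2$.

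Choose a unit vector $b\in\mathbb R^\ell$ with $\sum_jb_jb_{j+1}=\cos(\pi/(\ell+1))$. Let $\Gamma$ have the $k$ columns $k^{-1/2}\sum_jb_jg_{(h-1)\ell+j}$, for $h=1,\dots,k$. Its entries are independent $N(0,1/k)$ variables, and
$$\mathbb E\,\mathcal E(\Gamma)\le2s\nu+\nu^2\log N-2s\nu\cos\Big(\frac\pi{\ell+1}\Big)\Big(1-\frac{2qL^2}N\Big)\lesssim s\nu L^2N^{-2/5}.$$
The negative part of $\mathcal E(\Gamma)$ has expectation $o(1)$, by Step 1 and Cauchy–Schwarz.

From now on, a subscript $c$ denotes the rows belonging to a tree $c$. Let $\Xi_c$ be the polar factor of $\Gamma_c$. Then $\|\Xi_c-\Gamma_c\|_F\le\|\Gamma_c\Gamma_c^\top-\mathrm{Id}\|_F$, and so $\mathbb E\|\Xi-\Gamma\|_F^2\le2LN/k$. By Markov's inequality and (7), w.h.p.
$$\mathcal E(\Xi)\lesssim s\nu N^{-2/5}L^3\log N=o(s\nu/R).$$

**Step 4: second-order optimality.** Let $V$ be a minimizer. Call $Z\in\mathbb R^{N\times R}$ *tangent* if $ZV^\top+VZ^\top$ vanishes on the diagonal and on the edges of $H$.

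Root each tree, and let $\pi(a)$ be the parent of $a$; terms involving the parent of a root are omitted. For rows of the form $\chi_av_a+\epsilon_av_{\pi(a)}$, the linearized constraints take the values
$$2\chi_a\quad\text{and}\quad\epsilon_a+\epsilon_{\pi(a)}\langle v_a,v_{\pi(\pi(a))}\rangle .\tag{8}$$
This system is triangular, so the constraint gradients are independent.

There is therefore a symmetric multiplier matrix $\Theta$, supported on the diagonal and the edges, with $(PMP-\Theta)V=0$ and $\mathcal E(Z)\ge\langle\Theta,ZZ^\top\rangle$ for all tangent $Z$. In particular $\mathcal E(V)=\operatorname{tr}\Theta$. If $\mathbf Z$ is a horizontal concatenation of tangent matrices with $\mathbf Z_c\mathbf Z_c^\top=\mathrm{Id}$ for every tree $c$, it follows that
$$\mathcal E(V)\le\mathcal E(\mathbf Z).\tag{9}$$

Fix a unit vector $z\in\mathbb R^R$ and put $y=Vz$. For each column $\xi$ of $\Xi$, we make $\xi z^\top$ tangent by adding rows as in (8). This requires $\chi_a=-\xi_ay_a$, and the triangular system gives $|\epsilon_a|\le|\epsilon_{\pi(a)}|+\|\xi_c\|\|y_c\|$. The resulting tangent matrix satisfies
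$$Z_c=\xi_cz^\top+E_cV_c,\qquad\|E_cV_c\|_F=\|E_c\|_F\le2L^{3/2}\|\xi_c\|\|y_c\| .$$

Let $\mathbf Z^0$ concatenate the matrices $\xi z^\top$, and let $\mathbf Z^1$ concatenate their corrections. Then $\mathcal E(\mathbf Z^0)=\mathcal E(\Xi)$. The cross terms in $Z_cZ_c^\top$ are $E_cy_c\xi_c^\top$ and its transpose, and $\sum_\xi\|\xi_c\|^2\le L$. With $\delta_c=8L^4\|y_c\|^2$, we obtain
$$\|\mathbf Z^1_c-\mathbf Z^0_c\|_F^2\le\delta_c,\qquad\|\mathbf Z^1_c\mathbf Z_c^{1\top}-\mathrm{Id}\|\le\delta_c .$$

Multiply $\mathbf Z^1_c$ by $(1+\delta_c)^{-1/2}$. This preserves tangency, and the squared distance to $\mathbf Z_c^0$ is then at most $4L\delta_c$. The Gram matrix becomes $\mathrm{Id}-Q_c$, where $0\preceq Q_c\preceq2\delta_c\,\mathrm{Id}$.

Since $c$ has fewer than $R$ vertices, there is a unit vector $z_c$ with $V_cz_c=0$. For each column $x$ of $Q_c^{1/2}$, append the tangent matrix that equals $xz_c^\top$ on $c$ and zero elsewhere. The resulting $\mathbf Z$ has $\mathbf Z_c\mathbf Z_c^\top=\mathrm{Id}$ for all $c$. Its squared distance from $\mathbf Z^0$, padded with zeros, is at most $6L\sum_c\delta_c=48L^5\|Vz\|^2$.

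Steps 2 and 3, together with (7) and (9), give
$$\frac{s\nu}R\lesssim\mathcal E(V)\le o\Big(\frac{s\nu}R\Big)+O(\nu L^7)\|Vz\|^2 .$$
Since $s\ge N$ and $z$ was arbitrary, the lemma follows. ∎

## C Proof of Proposition 9

Let $\mathcal N_t$ be the number of times $t$ is sampled, minus $m/d^3$. We first show that w.h.p.
$$\Big|\sum_{ijk}\mathcal N_{ijk}x_iy_jz_k\Big|\lesssim\rho\qquad\text{for all }\|x\|,\|y\|\le1,\ z\in\{\pm1\}^d,\tag{10}$$
and likewise with the modes permuted. For $z=\mathbf 1$ this is the standard spectral norm bound for a centered sampling matrix. It follows from the expectation bound $O(\sqrt{m/d+\log d})$ recalled in [20, Appendix A], by symmetrization and Talagrand's inequality.

For general $z$ we separate light and heavy pairs, as in [8]. It suffices to take $x,y$ in $1/4$-nets, which leaves $e^{O(d)}$ choices of $(x,y,z)$. Call $(i,j)$ *light* if $|x_iy_j|\le\rho/d$. Each sample contributes at most $\rho/d$ to the light part, and the total variance is at most $\rho^2/d$. By Bernstein's inequality and a union bound, the light part is $O(\rho)$ for all these $(x,y,z)$. The same holds for $(|x|,|y|,\mathbf 1)$, with absolute values taken entrywise.

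The heavy part is at most
$$\sum_{(i,j)\text{ heavy}}\sum_k\mathcal N_{ijk}|x_iy_j|+\frac{2\Delta}d\sum_{(i,j)\text{ heavy}}|x_iy_j|$$
in absolute value. The first term is $O(\rho)$, being the full sum for $(|x|,|y|,\mathbf 1)$ minus its light part. The second is at most $2\rho$, because $\sum x_i^2y_j^2\le1$. This proves (10).

Let $U$ be a critical point. By the Fact, its rows have norm less than $2$. The residual $r_t=\kappa_t-T_t$ is thus a signed sum of six inner products of vectors of norm at most $2$. Write
$$\sum_{t\in\Omega}r_tB_t=\bar B+E,\qquad\bar B=\frac m{d^3}\sum_{\text{all }t}r_tB_t,\qquad E=\sum_{\text{all }t}\mathcal N_tr_tB_t .$$
Each nonzero $d\times d$ block of $\bar B$ is $\Delta/d$ times a signed sum of six matrices of such inner products. Each of these has nuclear norm at most $4d$, so $\|\bar B\|_*\lesssim\Delta$.

We claim that $\|E\|\lesssim\rho$. Test its $(\mathcal X,\mathcal Y)$ block on unit vectors $x,y$.

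- The term $\langle u_i,u_j\rangle$ of the residual contributes $O(\rho)$. This follows by applying (10) to each coordinate and summing with Cauchy–Schwarz.
- For the term $\langle u_i,u_k\rangle$, put $Q_{ik}=\sum_j\mathcal N_{ijk}y_j$. The contribution is at most $2\|QU_{\mathcal Z}\|_F$. The positive semidefinite Grothendieck inequality and (10) give
$$\|QU_{\mathcal Z}\|_F^2\le4\cdot\frac\pi2\max_{z\in\{\pm1\}^d}\|Qz\|^2\lesssim\rho^2 .$$

The remaining terms and blocks are of one of these two types, which proves the claim.

For large $\tau_0$ we get $\|E\|\le\lambda/2$. By (1), every unit vector $x$ in the column space of $U$ satisfies $0=x^\top Sx\ge\lambda/2+x^\top\bar Bx$. Summing over an orthonormal basis of that space,
$$\operatorname{rank}U\le2\|\bar B\|_*/\lambda\lesssim\rho/\tau ,$$
which is at most $\rho$ when $\tau_0$ is large.

If $R>\rho$, every local minimum is therefore rank deficient. A rank-deficient local minimum of $U\mapsto g(UU^\top)$, with $g$ convex and twice differentiable, is a global minimum [1, Proposition 4]. ∎
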